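# Minimax Bounds for Robust Contrastive Learning: From Three Training Terms to Robust Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. relate the downstream robustness of a contrastive encoder to three training terms: the benign InfoNCE loss, the InfoNCE loss with attacked positives, and a worst-case divergence between benign and attacked features. We determine, up to universal constants, the best bound on robust error that these terms can give. If their normalized values are at most $b$, $h$ and $g$, the worst-case robust error has order

$$b+\inf_{L>0}\big\{h/L+\Gamma_g(be^L)\big\},$$

where $\Gamma_g(p)$ is the most that divergence $g$ can add to an event of probability at most $p$. This holds for every $f$-divergence, any number of balanced classes and any number of negatives. In particular, lowering the benign loss alone drives the worst-case error to zero exactly when the divergence is superlinear. We also find the exact bound in terms of clean error and divergence. Its extremal example contradicts two of the bounds stated by Tran et al.

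## 1 Introduction

Contrastive learning (CL) trains an encoder to give related inputs similar features, usually with the InfoNCE loss [2, 3]. A classifier is then fitted to the frozen features. To make that classifier resist small input perturbations, robust CL adds adversarial examples to the first phase [4, 5, 6].

Tran et al. [1] ask which parts of the first phase produce robustness in the second. Besides an InfoNCE loss whose positives are attacked, they propose two less obvious terms. One is the benign loss, which sees no attack. The other is a *global divergence* between the distributions of benign and attacked features, which sees no label. Their bounds use the $\chi^2$ and total variation divergences, while their implementation uses Jensen–Shannon (JS).

Upper bounds alone cannot show how much each term contributes, or whether these divergences are interchangeable. We settle both questions with matching bounds. Our contributions are as follows.

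- We determine the **worst-case robust error as a joint function of all three terms**, for every $f$-divergence (Theorems 4.1 and 4.2). The mean classifier attains the upper bound, and the lower bound holds for every classifier on the features. The constants are universal.
- We show that **the value of the benign loss depends on the divergence**. Under $\chi^2$, with $h$ and $g$ fixed, the error falls like $h/\log(1/b)$. Under JS or total variation, a positive error remains even if both InfoNCE losses approach their floor (Corollaries 4.4 and 4.5).
- We give the **exact** bound in terms of clean error and divergence (Theorem 4.7). For $\chi^2$ and $M$ classes, an attack adds at most $\sqrt{3g(M-1)/(M+1)}$ to the clean error, and this is attained. The multiplicative bounds of [1, Thms. 4.1(ii) and 4.2] therefore fail as stated.

## 2 Related work

### 2.1 Self-Supervised Learning

**Theory of CL.** The latent-class model, the mean classifier, and the use of Jensen's inequality to separate class collisions from other errors come from Saunshi et al. [7]. Wang et al. [8] bound clean error by the excess loss over the collision floor. Lemma A.1(i) is a form of their bound, with a proof included for completeness. Li et al. [9] give a square-root calibration inequality for the excess contrastive risk. These results involve no adversary.

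**Robust CL.** The closest work is [1], from which we take all three terms. Zou and Liu [10] bound downstream adversarial risk for a different objective, in which the anchor is attacked. Nern et al. [11] and Liu et al. [12] use the displacement between a feature and its own attacked version. Zhu et al. [13] bound adversarial risk from below through worst-case mutual information. We know of no earlier matching bounds for the objective of [1].

### 2.2 Divergences and Robustness

It is known in domain adaptation that matching feature marginals need not preserve labels [14]. Remark 4.8 is an instance of this obstacle. Bounding the probability of an event over an $f$-divergence ball is standard in certification [15], and splitting robust error into clean error and instability follows [16]. Our proofs also adapt two folklore algorithms, the random cut for maximum directed cut and the random ordering for maximum acyclic subgraph. Inequality (12) is a weighted form of Landau's condition on tournament scores [17].

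## 3 Problem Formulation and Notions

We use the model of [1] with $M\ge2$ equally likely classes, $K\ge1$ negatives, temperature $\tau>0$, and the standard InfoNCE loss ($\beta=K$ in their notation). An *instance* consists of class distributions on $\mathbb R^d$ and a Borel encoder $f$ with values on the unit sphere of $\mathbb R^k$.

An *attack* $\mathbf a$ sends a labeled example $(x,y)$, possibly at random, to a point of the ball $B_\epsilon(x)$. In all our constructions $x$ determines $y$, so the lower bounds also hold for attacks that do not see labels. We write $q$ and $q^{\mathbf a}$ for the laws of benign and attacked features. Probabilities are completed, so existential events and selections of adversarial examples are measurable.

Draw a class $c$, two independent examples $x,x^+$ from it, and $K$ independent negatives from the whole distribution. Let $z,z_1,\dots,z_K$ be the features of $x$ and the negatives, and let $z^+=f(\mathbf a(x^+,c))$. The loss is

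$$\mathcal L(\mathbf a)=\mathbb E\log\Big(1+\sum_{i=1}^K e^{z\cdot(z_i-z^+)/\tau}\Big).$$

Negatives from class $c$ create an unavoidable floor. Put

$$F(p)=\mathbb E\log(1+\mathrm{Bin}(K,p)),\qquad F_0=F(1/M),\qquad \kappa=1-(1-1/M)^K .$$

Here $F_0$ is the floor and $\kappa$ is the probability of a collision. If $K\ge M$, then $\kappa\ge1-1/e$.

Fix a convex $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$. Let $D_\varphi(P\|Q)=\int\varphi(dP/dQ)\,dQ$, with the usual limiting conventions. The three terms are

$$b(f)=\frac{\mathcal L(\mathrm{id})-F_0}{\kappa},\qquad h(f)=\sup_{\mathbf a}\frac{\mathcal L(\mathbf a)-F_0}{\kappa},\qquad g(f)=\sup_{\mathbf a}D_\varphi(q^{\mathbf a}\|q).$$

An instance *meets the budgets* $(b,h,g)$ if these terms are at most $b$, $h$ and $g$. Since $h(f)\ge b(f)$, we always take $0<b\le h$.

A *head* is a measurable map $w:\mathbb R^k\to\{1,\dots,M\}$. Its clean and robust errors are

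$$R_0(w)=\mathbb P[w(f(x))\ne y],\qquad R(w)=\mathbb P[\exists x'\in B_\epsilon(x):w(f(x'))\neq y].$$

The mean classifier is $w_\mu(z)=\arg\max_c\mu_c\cdot z$, where $\mu_c=\mathbb E[f(x)\mid y=c]$. For fixed $M,K,\tau,k$, we study

$$R^*(b,h,g)=\sup_{\text{instances meeting }(b,h,g)}\ \inf_w R(w).$$

The adversarial loss of [1] is an expected square root of cross-entropy. Under the loss-maximizing attack it is at least $\sqrt{\log 2}\,\inf_wR(w)$, so our lower bounds apply to it too. Our upper bounds concern robust error. Logarithms are natural, and $\asymp$ and $\lesssim$ hide universal constants.

## 4 Proposed Framework

### 4.1 Theory Development

All proofs are in the Appendix. Let $d_\varphi(s\|r)$ be the divergence between Bernoulli laws with means $s$ and $r$. For $p\ge0$, define

$$\Gamma_g(p)=\sup\{s\ge0:\ \exists r\in[0,p]\text{ with } r+s\le1,\ d_\varphi(r+s\|r)\le g\},$$

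and set

$$\Psi(b,h,g)=b+\inf_{L>0}\Big\{\frac hL+\Gamma_g(be^L)\Big\}. \tag{1}$$

**Theorem 4.1 (Upper bound).** *If an instance meets the budgets $(b,h,g)$, then for every head $w$ and every $L>0$,*

$$R(w)\le R_0(w)+6b+\frac{2h}{L}+4\,\Gamma_g\big(\tfrac12R_0(w)+12be^L\big). \tag{2}$$

*Moreover, $R(w_\mu)\le54\,\Psi(b,h,g)$.*

The next theorem shows that only the constant can be improved.

**Theorem 4.2 (Matching lower bound).** *Let $0<b\le1$, $h\ge b$ and $g\in[0,\infty]$. Suppose that*

$$\frac1\tau\ge6\log\frac{18M}{b},\qquad k\ge3+\lceil16\log M\rceil+\Big\lceil\frac{18}b\log^2\frac{18}b\Big\rceil. \tag{3}$$

*Then, for every $\varphi$, $M$ and $K$,*

$$\frac{\Psi(b,h,g)}{162}\le R^*(b,h,g)\le54\,\Psi(b,h,g).$$

**Remark 4.3.** The parameter $L$ is a distance in logits. The benign budget allows a mass of about $be^L$ to score within $L$ of a wrong class's typical score. The adversarial budget allows a mass of about $h/L$ to lose $L$ from its own class score. The divergence limits how much mass an attack can add to the first group. By (2), every head with clean error $O(b)$ attains the optimal rate. Adversarial training of the head thus gains only a constant factor in the worst case.

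Formula (1) is explicit for the three divergences in [1].

**Corollary 4.4.** *For $0<g<\infty$, put $\ell=\log(e+h/\sqrt{bg})$. Up to universal constants:*

| Divergence | $\Gamma_g(p)$ | $\Psi(b,h,g)$ |
|---|---|---|
| $\chi^2$ | $\min\{1,\sqrt g,\sqrt{gp}\}$ | $b+\min\{1,\sqrt g,\sqrt{bg}+h/\ell\}$ |
| Jensen–Shannon | $\min\{1,\sqrt g,g+\sqrt{gp}\}$ | $b+\min\{1,\sqrt g,g+h/\ell\}$ |
| Total variation | $\min\{1,g\}$ | $b+\min\{1,g\}$ |

For comparison, [1, Thm. 4.7] takes the square root of the adversarial InfoNCE loss plus $(1/\tau+e^{1/\tau})$ times total variation. For robust error, the last row removes the square root, the temperature and the adversarial loss.

**Corollary 4.5 (The role of the benign loss).** *Fix $0<g<\infty$.*

*(i) If $\varphi(u)/u\to\infty$ as $u\to\infty$, then $\Psi(b,h,g)\to0$ as $b\to0$ for every fixed $h$. For $\chi^2$ the rate is $h/\log(1/b)$.*

*(ii) Otherwise, $\Psi(b,h,g)\ge\Gamma_g(0)>0$ for all $b$ and $h$.*

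This identifies when the benign loss can, by itself, keep improving the guarantee, an effect proposed in [1]. Sending $b$ to zero requires lowering the temperature. In fact, neither condition in (3) can be dropped.

**Theorem 4.6 (Temperature and dimension).** *Every instance satisfies*

$$b(f)\ge\tfrac13\min\{1,(M-1)e^{-2/\tau}\},\qquad \inf_wR(w)\lesssim h(f)+k\,b(f).$$

For $b\le1/6$, the temperature condition in (3) is therefore needed, up to a constant, for any instance to meet the budget. For $h=b$ and $g=\infty$ we have $\Psi\ge1$, so the lower bound needs $k=\Omega(1/b)$.

We now use only clean error and divergence, and obtain exact constants. For $t\in[0,1]$, define

$$\Phi_M(t)=\frac1M\sum_{j=1}^M\varphi\Big(1+t\,\frac{2j-M-1}{M-1}\Big).$$

This is the divergence of a likelihood ratio spread evenly over $[1-t,1+t]$.

**Theorem 4.7 (Exact bound).** *For every instance and head,*

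$$R(w)\le R_0(w)+\sup\{t\in[0,1]:\Phi_M(t)\le g(f)\}.$$

*Conversely, let $r,t\ge0$ with $r+t\le1-1/M$. There is an instance in dimension $M$ with $g(f)\le\Phi_M(t)$, on which a linear head has clean error $r$ and every head has robust error at least $r+t$. For $\chi^2$, the resulting sharp bound is*

$$R(w)\le R_0(w)+\sqrt{\frac{3(M-1)}{M+1}\,g(f)}.$$

**Remark 4.8.** Take the instance of Section 5.2 with $r=0$ and $t=1/2$. Every attack has $\chi^2$ divergence at most $1/4$, and the infimum of the clean cross-entropy over linear heads is zero. The right side of [1, Thm. 4.1(ii)] is therefore zero. Under the loss-maximizing attack, the left side is at least $\frac12\sqrt{\log2}$.

The same instance contradicts [1, Thm. 4.2]. With the printed offset $-\log K$, the bracket under the square root is negative for small $\tau$ and large $K$. Replacing the offset by $-F_0$ does not help. By (5) below, $b(f)\le(M-1)e^{-1/\tau}$, so the amended bound $\sqrt{\kappa b(f)}\,(1+\sqrt{g(f)})$ tends to zero with $\tau$.

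### 4.2 Practical Method

The method of [1] weights and adds the three terms. Consider the corresponding population quantity

$$J=h(f)+\lambda_{\rm benign}\,b(f)+\lambda_{\rm global}\,g(f).$$

**Corollary 4.9.** *Let $\lambda_{\rm benign}\ge0$ and $0<(1+\lambda_{\rm benign})\lambda_{\rm global}\le1$. Let $C$ be the smallest constant such that $\inf_wR(w)\le CJ$ for all instances, temperatures and dimensions. Then*

$$C\asymp\big[(1+\lambda_{\rm benign})\lambda_{\rm global}\big]^{-1/2}\ \text{ for }\chi^2,\qquad C\asymp\lambda_{\rm global}^{-1}\ \text{ for JS and total variation}.$$

Under $\chi^2$, a larger benign weight can compensate for a smaller global weight. Switching to JS removes this trade-off.

**Remark 4.10.** For superlinear $\varphi$, a continuous encoder has $g(f)=\infty$ unless it is constant on almost every attack ball. Indeed, suppose it is nonconstant on the ball around a support point. The image of the open ball is then uncountable, so an attack can put positive mass on a point that is not an atom of $q$. This is why our examples are piecewise constant.

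Theorem 4.1 can still be informative for continuous encoders. Its proof needs the divergence bound only on the two-cell partitions $\{T_S,T_S^c\}$ of Appendix B, which are defined by linear scores when $w$ is linear.

## 5 Examples

We describe an instance by finitely many *types*. Each type has a mass, a label, a benign feature $z$, and a feature $z'$ to which it can be moved. It is *stable* if $z'=z$.

To realize such a list, place one input per type, at mutual distances greater than $2\epsilon$. Let $f=z$ within distance $\epsilon/2$ of that input and $f=z'$ on the rest of its ball. Elsewhere, let $f$ be constant.

### 5.1 An Instance for All Three Budgets

Let $0<\delta\le\eta\le1/18$ and $0\le t\le1/18$. Set

$$\Lambda=\log\frac1\delta,\quad \lambda=\min\Big\{\Lambda,\,2\log\frac\eta\delta\Big\},\quad \gamma=\Lambda-\lambda,\quad D=\frac{\gamma^2}\Lambda,\quad \Lambda'=4\Lambda+2\log M .$$

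Group the classes in pairs, leaving one class alone if $M$ is odd. Write $\bar c$ for the partner of $c$. Give each group a unit vector in dimension $m=\lceil16\log M\rceil$, with pairwise inner products at most $1/2$. Such vectors exist: by Hoeffding's inequality, two normalized random sign vectors violate the condition with probability at most $e^{-m/8}\le M^{-2}$.

Let $\omega_c$ be the vector of $c$'s group. Let $(\mathbf e_c,\mathbf e'_c)$ be the standard basis of $\mathbb R^2$, taken in opposite orders for partners. Let $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$, where $n=\lceil\Lambda^2/\delta\rceil$. Define *common* and *rare* features

$$u_c(\xi)=\big(\sqrt\Lambda\,\mathbf e_c,\ \sqrt D\,\xi,\ \sqrt{\Lambda'}\,\omega_c\big),\qquad v_c=\big(\sqrt\Lambda\,\mathbf e_c+\sqrt D\,\mathbf e'_c,\ 0,\ \sqrt{\Lambda'}\,\omega_c\big).$$

All have squared norm $\Lambda+D+\Lambda'\le6\log(M/\delta)$. Assume $1/\tau\ge6\log(M/\delta)$. Multiply the vectors by $\sqrt\tau$ and append a common coordinate to make them unit vectors. That coordinate cancels in the loss.

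Within a paired class $c$, use the following types.

| Fraction of the class | Benign feature | Can be moved to |
|---|---|---|
| $\eta$ | $v_c$ | stable |
| $1-\eta-t$ | $u_c(\xi)$ | stable |
| $t/2$ | $u_c(\xi)$ | $v_c$ |
| $t/2$ | $u_c(\xi)$ | $v_{\bar c}$ |

An unpaired class has the same benign features, all stable.

**Proposition 5.1.** *This instance satisfies*

$$b(f)\le9\delta,\qquad h(f)\le9\delta+8t\log(\eta/\delta),\qquad g(f)\le d_\varphi(\eta+t\|\eta).$$

*Every head has $R(w)\ge t/3$. If $\eta=\delta$, every head also has $R_0(w)\ge\delta/3$.*

### 5.2 An Instance with Exact Constants

Let $\mathbf e_1,\dots,\mathbf e_M$ be orthonormal, and give each benign feature $\mathbf e_j$ mass $1/M$. Divide that mass as follows.

- A fraction $1-r-t$ has label $j$ and is stable.
- For each $i\ne j$, a fraction $t/(M-1)$ has label $j$ and can be moved to $\mathbf e_i$.
- For each $i\ne j$, a fraction $r/(M-1)$ has label $i$ and is stable.

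The classes are balanced. Appendix E shows that this instance is extremal for all $f$-divergences at once.

## 6 Conclusion

Formula (1) gives the best guarantee on robust error available from the three terms of [1], up to universal constants. It quantifies the benefit of the benign loss and shows that the choice of divergence changes the rate. The results are worst-case statements about population losses with balanced latent classes. Unequal class priors and positives produced by data augmentation remain open.

## Appendix

We use joint convexity and data processing for $f$-divergences. Joint convexity and $d_\varphi(r\|r)=0$ show that a feasible $s$ in the definition of $\Gamma_g$ remains feasible when decreased. They also show that $\Gamma_g$ is concave. Since it is nonnegative and nondecreasing,

$$\Gamma_g(\alpha p)\le\alpha\,\Gamma_g(p)\qquad(\alpha\ge1). \tag{4}$$

### A. From Losses to Class Scores

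Fix the anchor class $c$. Let $N$ count the negatives from $c$, and let $N_{c'}$ count those from a class $c'\ne c$. For $B\sim\mathrm{Bin}(K-1,p)$,

$$\mathbb E\frac1{1+B}=\frac{1-(1-p)^K}{Kp}.$$

Writing $N_{c'}$ as a sum of indicators, and using $\mathbb P[N\ge1]=\kappa$, we get

$$\mathbb E\frac{N_{c'}}{1+N}=\kappa,\qquad \frac\kappa2\le\kappa':=\mathbb E\frac N{1+N}\le\kappa. \tag{5}$$

Also,

$$F'(p)=K\,\mathbb E\log\Big(1+\frac1{1+B}\Big)\ge\log 2\cdot\frac{1-(1-p)^K}p,$$

which is at least $\kappa M/3$ on $[1/M,2/M]$. As $F$ is increasing,

$$F(1/M+p)-F_0\ge\frac\kappa3\min\{1,Mp\}\qquad(0\le p\le1-1/M). \tag{6}$$

Let $\mathcal L_c$ be the loss conditional on $c$. Put $b_c=(\mathcal L_c(\mathrm{id})-F_0)/\kappa$, so that $b(f)$ is the average of the $b_c$. Define the score

$$s_c(z)=\mu_c\cdot(z-\mu_c)/\tau ,$$

which has mean zero on class $c$.

**Lemma A.1.** *Suppose the instance meets the budgets $(b,h,g)$.*

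*(i) Every $b_c$ is nonnegative, and $R_0(w_\mu)\le3b$.*

*(ii) For $u\ge0$, the probability $p_c(u)=\mathbb P[y\ne c,\ s_c(f(x))\ge-u]$ satisfies $\min\{1,Me^{-u}p_c(u)\}\le3b_c$.*

*(iii) For independent features $z,z'$ from class $c$,*

$$\mathbb E\log\cosh\frac{s_c(z')}2\le\mathbb E\log\cosh\frac{z\cdot(z'-\mu_c)}{2\tau}\le b_c.$$

*(iv) For $L>0$, $\ \mathbb P[\exists x'\in B_\epsilon(x):s_y(f(x'))<-L-2]\le3b+2h/L$.*

*Proof.* (i) Condition on the anchor $z$ and all labels. By Jensen's inequality, replacing the positive and the negatives by their class means cannot increase the expected loss. The result is at least $\log(1+N)$. If $w_\mu(z)=c'\ne c$, it is at least $\log(1+N+N_{c'})$. These bounds have means $F_0$ and $F(2/M)\ge F_0+\kappa/3$, by (6). Averaging over $z$ proves both claims.

(ii) The loss is also convex in the anchor, which is independent of the other features given $c$. Hence, for every attack,

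$$\mathcal L_c(\mathbf a)\ge\mathbb E\log\Big(1+\sum_ie^{s_c(z_i)-s_c(z^+)}\Big). \tag{7}$$

Take $\mathbf a=\mathrm{id}$. By Jensen's inequality, we may replace the scores of the positive and the same-class negatives by zero. If $I$ counts the other-class negatives with score at least $-u$, this gives

$$\mathcal L_c(\mathrm{id})\ge\mathbb E\log(1+N+e^{-u}I).$$

Keep each of those $I$ negatives independently with probability $e^{-u}$, and let $I'$ count the survivors. By concavity, the right side is at least

$$\mathbb E\log(1+N+I')=F\big(1/M+e^{-u}p_c(u)\big).$$

Now apply (6).

(iii) The first inequality is Jensen's in $z$. For the second, condition on the anchor $z$ and on $N$, and discard the other-class negatives. Evaluate $z\cdot(\,\cdot-\mu_c)/\tau$ at the positive and the remaining negatives. This gives centered i.i.d. variables $X_0,\dots,X_N$, and the remaining loss has mean $\mathbb E\log\sum_je^{X_j}$.

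This mean is zero if $N=0$. If $N\ge1$, write the average of the $e^{X_j}$ as an average over pairs. Concavity of the logarithm, followed by Jensen's inequality in $X_1$, gives

$$\mathbb E\log\frac{\sum_je^{X_j}}{1+N}\ge\mathbb E\log\frac{e^{X_0}+e^{X_1}}2\ge\mathbb E\log\frac{e^{X_0}+1}2=\mathbb E\log\cosh\frac{X_0}2.$$

Average over $z$ and $N$, using $\mathbb P[N\ge1]=\kappa$.

(iv) In (7), discard the other-class negatives and apply Jensen's inequality to the remaining negatives. The tangent inequality

$$\log(1+Ne^{-s})\ge\log(1+N)-\frac{N}{1+N}\,s$$

then gives $\mathcal L(\mathbf a)\ge F_0-\kappa'\,\mathbb E s_y(z^+)$. By (5), every attack satisfies $-\mathbb E s_y(z^+)\le2h$.

Let $E$ be the event that $s_y(f(x))\ge-2$ and some $x'\in B_\epsilon(x)$ has $s_y(f(x'))<-L-2$. Attack with such an $x'$ on $E$, and leave all other points fixed. The benign score has mean zero, so $L\,\mathbb P[E]\le2h$. Finally, (iii) gives $\mathbb P[s_y(f(x))<-2]\le b/\log\cosh1\le3b$. ∎

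### B. Proof of Theorem 4.1

Call a class *good* if $b_c<1/3$. The other classes have total mass at most $3b$. Define

$$Z=\{z:\ s_c(z)\ge-L-2\text{ for some good }c\neq w(z)\}.$$

Lemma A.1(ii) gives

$$q(Z)\le R_0(w)+\sum_{c\text{ good}}p_c(L+2)\le R_0(w)+3e^{L+2}b\le R_0(w)+24be^L. \tag{8}$$

From the event defining $R(w)$, remove the clean errors, the classes that are not good, and the event in Lemma A.1(iv). The removed mass is at most $R_0(w)+6b+2h/L$. Let $t$ be the remaining mass. For each remaining example, $w(f(x))=y$, and we can select $x'\in B_\epsilon(x)$ with $w(f(x'))\ne y$. Since $y$ is good and $s_y(f(x'))\ge-L-2$, we have $f(x')\in Z$.

Choose a uniformly random subset $S$ of the classes, and put $T_S=Z\cap w^{-1}(S)$. Let $\mathbf a_S$ move a remaining example to its $x'$ exactly when $y\notin S$ and $w(f(x'))\in S$. It fixes all other points. Every moved point enters $T_S$ from outside, and each remaining example is moved with probability $1/4$. Therefore

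$$\mathbb E_S\,q(T_S)=q(Z)/2,\qquad \mathbb E_S\,q^{\mathbf a_S}(T_S)=q(Z)/2+t/4.$$

For each $S$, data processing gives $d_\varphi(q^{\mathbf a_S}(T_S)\|q(T_S))\le g$. By joint convexity, the two averages satisfy the same bound. Thus $t\le4\Gamma_g(q(Z)/2)$, and (8) yields (2).

For $w_\mu$, Lemma A.1(i) bounds the argument of $\Gamma_g$ in (2) by $13.5\,be^L$. By (4),

$$R(w_\mu)\le9b+2h/L+54\,\Gamma_g(be^L).$$

Take the infimum over $L$. ∎

### C. Proofs of Proposition 5.1 and Theorem 4.2

*Proof of Proposition 5.1.*

**Errors.** For a paired class $c$, the feature $v_c$ can be reached by mass $t/(2M)$ with label $c$ and by the same mass with label $\bar c$. Every head fails on one of these two sets. The sets are disjoint for different $c$, and at least $2M/3$ classes are paired. Hence $R(w)\ge t/3$.

If $\eta=\delta$, then $D=\Lambda$ and $v_c=v_{\bar c}$. Each of the at least $M/3$ pairs then contributes clean error at least $\delta/M$.

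**Divergence.** First regard the named features as distinct. Merging those that coincide can only reduce the divergence. Any attack multiplies the mass of each rare feature by a factor in $[1,(\eta+t)/\eta]$. It multiplies the mass of each common feature by a factor in $[(1-\eta-t)/(1-\eta),1]$. Since $\varphi$ is nonincreasing below $1$ and nondecreasing above $1$, the divergence is at most $d_\varphi(\eta+t\|\eta)$.

**Logits.** Let $\sigma(z,z')$ be the inner product of the unscaled vectors minus $\Lambda+\Lambda'$. We may use $\sigma$ for the logits, since a common shift cancels. Its values are as follows.

| | common, common | common, rare | rare, rare |
|---|---|---|---|
| Same class | $D\,\xi\cdot\xi'$ | $0$ | $D$ |
| Partners | $D\,\xi\cdot\xi'-\Lambda$ | $\gamma-\Lambda$ | $2\gamma-\Lambda$ |

Between different groups, Cauchy–Schwarz gives $\sigma\le D-\Lambda'/2\le\log(\delta/M)$. We have $D\le\gamma\le\Lambda$ and $e^\gamma=\max\{1,\delta/\eta^2\}$. Hence, for every fixed $\xi'$,

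$$\eta e^\gamma\le1,\qquad \eta(e^D-1)\le\frac\delta\eta,\qquad \mathbb E_\xi\, e^{\pm D\xi\cdot\xi'}=\cosh^n(D/n)\le e^{\delta/2}. \tag{9}$$

For an anchor $z$ of class $c$, let $Q(z)$ be the mean of $e^{\sigma(z,\cdot)}$ over class $c$. Let $Q'(z)$ be the sum of its means over the other classes. The table and (9) give

$$\begin{aligned}
z\text{ common:}\quad&Q\le e^{\delta/2},&&Q'\le\delta e^{\delta/2}+\delta\eta e^\gamma+\delta\le3\delta e^{\delta/2};\\
z\text{ rare:}\quad&Q\le1+\delta/\eta,&&Q'\le\delta e^\gamma+\delta\eta e^{2\gamma}+\delta\le3\delta/\eta.
\end{aligned}$$

The anchor is rare with probability $\eta$, so $\mathbb EQ'\le7\delta$.

**Losses.** Let $X$ and $X'$ be the sums of $e^{\sigma(z,z_i)}$ over the same-class and other-class negatives. By (5),

$$\mathbb E\Big[\frac X{1+N}\,\Big|\,z\Big]=\kappa'Q(z),\qquad \mathbb E\Big[\frac{X'}{1+N}\,\Big|\,z\Big]=\kappa Q'(z).$$

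Fix the positive to be $v_c$ or some $u_c(\xi')$, and put $Y=e^{-\sigma(z,z^+)}$. Then $Y$ has mean at most $e^{\delta/2}$ over common anchors, and $Y\le1$ at the rare anchor. Using $\log u\le u-1$ and $\delta\le1/18$,

$$\begin{aligned}
\mathbb E\log\frac{1+Y(X+X')}{1+N}&\le\kappa'\big(\mathbb E[YQ]-1\big)+\kappa\,\mathbb E[YQ']\\
&\le\kappa\big(e^\delta-1+\delta+3\delta e^\delta+3\delta\big)\le9\kappa\delta.
\end{aligned}\tag{10}$$

This proves $b(f)\le9\delta$. The same calculation applies with $Y\equiv1$.

The only other possible attacked positive is $v_{\bar c}$. For it, $\sigma(z,z^+)\ge-\lambda$ at every anchor, so the loss is at most

$$\log\big(1+e^\lambda(X+X')\big)\le\log(1+X+X')+\lambda\mathbf 1_{N\ge1}+(e^\lambda-1)\frac{X'}{1+N}.$$

Here we used $X=0$ when $N=0$. Since $\lambda\le\Lambda$, we have $\delta(e^\lambda-1)\le\delta\lambda e^\lambda\le\lambda$. By (10) with $Y\equiv1$, the expected loss is therefore at most $F_0+\kappa(9\delta+8\lambda)$.

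Given $c$, the attacked positive is independent of the anchor and negatives, and is moved to $v_{\bar c}$ with probability at most $t/2$. Hence

$$h(f)\le9\delta+4t\lambda\le9\delta+8t\log(\eta/\delta).\qquad∎$$

*Proof of Theorem 4.2.* The upper bound is Theorem 4.1. For the lower bound, set $\delta=b/18$. Condition (3) allows the construction of Section 5.1, padded with zero coordinates if necessary. Taking $\eta=\delta$ and $t=0$ shows that $R^*\ge b/54$.

Next fix $L>0$. Take any $r\in[0,be^L]$ and $s\in[0,h/L]$ with $r+s\le1$ and $d_\varphi(r+s\|r)\le g$. Choose

$$\eta=\max\{r,b\}/18,\qquad t=s/18.$$

With $r'=\max\{b-r,0\}/17$, we have

$$(\eta+t,\eta)=\tfrac1{18}(r+s,r)+\tfrac{17}{18}(r',r').$$

Joint convexity and Proposition 5.1 give $g(f)\le g$. Also $\eta/\delta\le e^L$, so $h(f)\le b/2+8h/18\le h$. The instance thus meets the budgets, and every head has robust error at least $s/54$. Optimizing over $r$, $s$ and $L$ gives $R^*\ge\theta/54$, where

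$$\theta=\sup_{L>0}\min\{h/L,\Gamma_g(be^L)\}.$$

For any $\theta'>\theta$, take $L=h/\theta'$. Then $h/L>\theta$, which forces $\Gamma_g(be^L)\le\theta$. Letting $\theta'\downarrow\theta$ gives $\Psi\le b+2\theta\le162R^*$. ∎

### D. Proofs of the Corollaries

*Corollary 4.4.* For total variation, with $\varphi(u)=|u-1|$, we have $d_\varphi(r+s\|r)=2s$. Hence $\Gamma_g=\min\{1,g/2\}$.

For $\chi^2$, the binary divergence is $s^2/(r(1-r))$. JS is within universal factors of the triangular discrimination $\sum_i(P_i-Q_i)^2/(P_i+Q_i)$ [18]. Its binary form is therefore of order

$$\frac{s^2}{2r+s}+\frac{s^2}{2-2r-s}.$$

Up to constants, these two divergences are at least $s^2/r$ and $s^2/(r+s)$ respectively, and they have these orders when $r,s\le1/4$. Solving for $s$ gives the upper estimates on $\Gamma_g(p)$. Taking $r=\min\{p,1/4\}$ gives the lower estimates.

Put $a=\sqrt{bg}$. We claim that

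$$\inf_{L>0}\{h/L+ae^{L/2}\}\asymp a+h/\ell. \tag{11}$$

For the upper bound, take $L=\ell$ and use $ae^{\ell/2}\le ae^\ell/\ell\le ea+h/\ell$. For the lower bound, the expression is always at least $a$. Its first term is at least $h/(2\ell)$ if $L\le2\ell$, and its second is at least $h$ otherwise. Substituting (11) into (1) gives the last column of the table. For JS, the term $a$ is absorbed by $a\le b+g$. ∎

*Corollary 4.5.* If $\varphi$ is superlinear, then for each $s>0$,

$$d_\varphi(r+s\|r)\ge r\varphi(1+s/r)\to\infty\qquad(r\to0).$$

Hence $\Gamma_g(p)\to0$ as $p\to0$. Take $L=\frac12\log(1/b)$ in (1). The $\chi^2$ rate follows from Corollary 4.4.

Otherwise $\varphi(u)/u$ has a finite limit $\alpha$. Then $d_\varphi(s\|0)=\alpha s+\varphi(1-s)\to0$ as $s\to0$, so $\Gamma_g(0)>0$. ∎

*Corollary 4.9.* Write $\alpha=1+\lambda_{\rm benign}$ and $\nu=\lambda_{\rm global}$.

For $\chi^2$, Theorem 4.1 and Corollary 4.4 give $R(w_\mu)\lesssim h(f)+\sqrt{b(f)g(f)}$. Since $J\ge h(f)$ and $J\ge2\sqrt{\alpha\nu\, b(f)g(f)}$, we get $C\lesssim(\alpha\nu)^{-1/2}$. Conversely, apply Theorem 4.2 with $h=b$, $g=\alpha b/\nu$ and small $b$. The error is at least a constant times $b\sqrt{\alpha/\nu}$, while $J\le2\alpha b$.

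For the other two divergences, $R(w_\mu)\lesssim h(f)+g(f)\le J/\nu$. For the converse, fix $g=1$ and let $h=b\to0$ in Theorem 4.2. ∎

### E. Proof of Theorem 4.7

**Upper bound.** Call $x$ *unstable* if some $x'\in B_\epsilon(x)$ has $w(f(x'))\ne w(f(x))$, and select such an $x'$. If $t$ is the mass of unstable points, then $R(w)\le R_0(w)+t$. It suffices to prove $\Phi_M(t)\le g(f)$.

Rank the classes by a uniformly random permutation. Move an unstable $x$ to $x'$ exactly when this raises the rank of its prediction. Averaged over permutations, the benign rank is uniform on $\{1,\dots,M\}$. The attacked rank of an unstable point is the larger of two distinct uniform ranks. So the attacked rank equals $j$ with probability

$$\pi_j=\frac{1-t}M+\frac{2t(j-1)}{M(M-1)}=\frac1M\Big(1+t\,\frac{2j-M-1}{M-1}\Big).$$

Apply data processing for each permutation, and then joint convexity. This gives $g(f)\ge\frac1M\sum_j\varphi(M\pi_j)=\Phi_M(t)$.

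For $\chi^2$, the identity $\sum_j(2j-M-1)^2=M(M^2-1)/3$ gives $\Phi_M(t)=t^2(M+1)/(3(M-1))$.

**Sharpness.** Use the instance of Section 5.2. The linear head $z\mapsto\arg\max_j\mathbf e_j\cdot z$ has clean error $r$. For any attack and any set $S$ of $m$ features,

$$q^{\mathbf a}(S)\le\frac mM+\frac{t\,m(M-m)}{M(M-1)}=\sum_{j>M-m}\pi_j. \tag{12}$$

Thus $\pi$ majorizes $q^{\mathbf a}$. Sums of a convex function increase under majorization (Karamata's inequality), so $D_\varphi(q^{\mathbf a}\|q)\le\Phi_M(t)$.

Now let $w$ be any head, and let $P$ be the number of indices with $w(\mathbf e_j)=j$. A type that can be moved from $\mathbf e_j$ to $\mathbf e_i$ is robustly correct only if $w(\mathbf e_i)=j$. At most $M-P$ such types qualify. Exactly $M-P$ of the stable types with mismatched labels are correct. Hence

$$M(1-R(w))\le P(1-r-t)+(M-P)\frac{r+t}{M-1}\le M(1-r-t),$$

where the last step uses $r+t\le1-1/M$. ∎

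### F. Proof of Theorem 4.6

Every score is at least $-2/\tau$. Lemma A.1(ii) with $u=2/\tau$ gives the first claim.

For the second, rescale all features and means by $\tau^{-1/2}$, so that $s_c(z)=\mu_c\cdot(z-\mu_c)$. Every feature, benign or attacked, satisfies

$$\|z-\mu_c\|^2=V_c-2s_c(z),\qquad V_c=1/\tau-\|\mu_c\|^2\ge0. \tag{13}$$

Let $\zeta,\zeta'$ be independent centered features from class $c$. The two bounds of Lemma A.1(iii), with the convexity and evenness of $\log\cosh$, give

$$\mathbb E\log\cosh(\zeta\cdot\zeta'/4)\le b_c.$$

Two i.i.d. unit vectors in $\mathbb R^k$ with second-moment matrix $\Sigma$ have mean squared inner product $\operatorname{tr}\Sigma^2\ge1/k$. Apply this to the directions of $\zeta$ and $\zeta'$, conditional on both norms being at least $1$. Since $\log\cosh(u/4)\ge u^2/33$ for $|u|\le1$, we obtain

$$\mathbb P[\|\zeta\|\ge1]^2\le33kb_c.$$

Lemma A.1(iii) also gives $\mathbb P[|s_c|>2\mid y=c]\le3b_c$.

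Call $c$ *regular* if $kb_c\le e^{-35}$. More than half of a regular class satisfies both $\|\zeta\|<1$ and $|s_c|\le2$. By (13), $V_c\le5$.

Distinct regular classes $c,c'$ have means more than $7$ apart. Otherwise, half of class $c'$ would lie within distance $8$ of $\mu_c$ and so have $s_c\ge-32$. Lemma A.1(ii) would then give $3b_c\ge e^{-32}/2$, a contradiction.

Classify by the nearest regular mean, or arbitrarily if there is none. If $y$ is regular and $s_y(z)\ge-3$, then (13) gives $\|z-\mu_y\|\le\sqrt{11}<7/2$, so the prediction is correct. Markov's inequality for the irregular classes and Lemma A.1(iv) with $L=1$ now give

$$R(w)\le e^{35}k\,b(f)+3b(f)+2h(f).\qquad∎$$
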